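# Where the Andreev–Altshuler Formula Fails in a Thick Disordered Wire

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a closed wire with white-noise disorder and unitary symmetry, in the limit of infinitely many channels. We express its two-level structure factor exactly through two Brownian motions, and study the twice integrated distance of this factor from its plateau. At large conductance $g$ the Andreev–Altshuler formula for this distance is asymptotically exact for $o(g^{-1/2})$ Heisenberg times after the Heisenberg time. On the scale $g^{-1/2}$ it misses an explicit factor. We construct wires with identical diffusion spectra for which these factors differ arbitrarily, so no formula built from the diffusion spectrum can reach this scale. At fixed conductance the distance decays log-normally rather than exponentially.

---

The levels of a piece of disordered metal resemble the eigenvalues of a random matrix, but the resemblance is perfect only at infinite conductance. Measure energy in mean level spacings and time in Heisenberg times. Let $R(s)$ be the connected correlator of the level density, and let $S(t)=\int e^{2\pi its}R(s)\,ds$ be the structure factor. For the unitary ensemble $S(t)=\min(|t|,1)$, so the plateau is reached exactly at $t=1$.

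A finite conductance brings in the decay rates $0=\lambda_0<\lambda_1\le\dots$ of classical diffusion. We write $\lambda=\lambda_1=2\pi^3g$, with $g$ as in Ref. [1]. The smooth part of $R$ was found in Ref. [2], and the leading correction at small $s$ in Ref. [3]. Andreev and Altshuler [1] found the oscillating part. Their result for unitary symmetry is

$$
R_{\rm AA}(s)=\delta(s)+\Re\sum_{\mu\ge0}\frac{2}{(\lambda_\mu-2\pi is)^2}+\frac{\cos2\pi s}{2\pi^2s^2}\prod_{\mu\ge1}\Big(1+\frac{4\pi^2s^2}{\lambda_\mu^2}\Big)^{-1}. \tag{1}
$$

The product equals $\langle e^{2\pi isX}\rangle$, where $X=X_B-X_F$ is the difference of two independent copies of $\sum_{\mu\ge1}e_\mu/\lambda_\mu$ and the $e_\mu$ are independent standard exponential variables. Hence, for $t>0$,

$$
1-S_{\rm AA}(t)=\langle(X+1-t)_+\rangle+\langle(X-1-t)_+\rangle-t\sum_{\mu\ge1}e^{-\lambda_\mu t}. \tag{2}
$$

The corner at $t=1$ is rounded over a time $1/\lambda$, and the plateau is then approached exponentially. Only the diffusion spectrum enters.

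Equation (1) has been rederived with replicas [4] and conjectured for general systems of unitary symmetry [5]. To our knowledge, its range of validity after the Heisenberg time has not been determined. For a finite wire the transfer equations of the $\sigma$-model were solved numerically in Ref. [6]. Micklitz [7] treated long wires, and large level separations, analytically. He left open the case of close levels at arbitrary length, which governs long times. Rigorous work on band matrices gives the Wigner–Dyson limit [8], a correlator of characteristic polynomials at finite conductance [9], and the existence of the limiting level process on a ring [10]. Log-normal tails were predicted for a different quantity, the relaxation of the current through an open sample [11].

In this Letter we determine the range of Eq. (2) for a wire and show that it cannot be extended using the diffusion spectrum alone.

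We use a Dirac equation with white-noise backscattering, a model of the type introduced by Dorokhov [12]. Let $\rho(x)>0$ be a $C^1$ resistivity profile on $[0,1]$. Let $W_x$ be an $N\times N$ matrix of independent complex Brownian motions with $\langle|dW_{ij}|^2\rangle=\rho\,dx$. The $N\times N$ amplitudes of the two directions of motion obey the Itô equations

$$
dA=-\frac{i\pi E}{N}A\,dx+dW\,B,\qquad dB=\frac{i\pi E}{N}B\,dx+dW^\dagger A,\qquad A_0=B_0=1. \tag{3}
$$

The far end is closed by an independent Haar unitary matrix $U$. The levels are the zeros of $Z(E)=\det(A_1-UB_1)$, and they form a stationary process of unit density. We always let $N\to\infty$ first. This is the thick-wire regime to which the $\sigma$-model refers.

The velocity is $N/\pi$ and the mean free path is $1/(N\rho)$, so the diffusion coefficient is $1/(2\pi\rho)$. In our time units the diffusion modes therefore solve

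$$
-(\phi_\mu'/\rho)'=\lambda_\mu\phi_\mu,\qquad \phi_\mu'(0)=\phi_\mu'(1)=0,\qquad \int_0^1\phi_\mu^2=1 .
$$

Put $\kappa=\int_0^1\phi_1^4$ and $G=(\int_0^1\rho)^{-1}$. By "$\lambda\to\infty$ at fixed shape" we mean $\rho=\rho_0/\lambda$ with $\rho_0$ fixed. We treat $S(t)\,dt$ as a measure and describe its distance from the plateau by

$$
\Phi(t)=\int_t^\infty dv\int_v^\infty\frac{1-S(u)}{u^2}\,du,\qquad\text{so that}\qquad 1-S=t^2\Phi''. \tag{4}
$$

For the unitary ensemble $\Phi$ vanishes at $t\ge1$. Let $\Phi_{\rm AA}$ be the same transform of Eq. (2). Our results are as follows.

**(a)** *Let $n_B(x)$ and $n_F(x)$ be independent Brownian motions with generator $\rho(x)\Delta$, on the hyperbolic plane of curvature $-1$ and on the unit sphere. Define $p_{xy},q_{xy}\ge0$ by*

$$
4p_{xy}^2=\int_x^y\!\!\int_x^y\cosh{\rm dist}(n_B(u),n_B(v))\,du\,dv,\qquad
4q_{xy}^2=\int_x^y\!\!\int_x^y\cos{\rm dist}(n_F(u),n_F(v))\,du\,dv,
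$$

*and let $\zeta$ be independent and uniform on $[-1,1]$. For every profile, the measure $S(t)\,dt$ has a vague limit on $t>0$ as $N\to\infty$. For this limit,*

$$
\Phi(t)=\iint_{0<x<y<1}\Big\langle\frac{\mathbf 1\{p_{xy}+\zeta q_{xy}>t\}}{2p_{xy}}\Big\rangle\,dx\,dy. \tag{5}
$$

**(b)** *Let $\lambda\to\infty$ at fixed shape, and let $\delta\to0$ with $\lambda\delta$ bounded below. Then*

$$
\ln\frac{\Phi(1+\delta)}{\Phi_{\rm AA}(1+\delta)}=\Big(\frac\kappa3+o(1)\Big)\lambda\delta^2+o(1). \tag{6}
$$

**(c)** *Let $\lambda\to\infty$ at fixed shape and fixed $t>1$. Then $\lambda^{-1}\ln\Phi(t)\to-I(t)$, where*

$$
I(t)=\inf\Big\{\frac14\int_0^1\frac{\vartheta'^2}{\rho_0}\ :\ \int_0^1e^{\vartheta}\int_0^1e^{-\vartheta}\ge(2t-1)^2\Big\}. \tag{7}
$$

*One has $0<I(t)<t-1$, whereas Eq. (2) gives the rate $t-1$.*

**(d)** *For every fixed profile, $\ln\Phi(t)=-(G+o(1))\ln^2t$ as $t\to\infty$.*

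**(e)** *The wires*

$$
\rho_\omega(x)=\frac{\pi^2}{\lambda}\,\frac{\omega^2}{[1+(\omega-1)x]^4},\qquad\omega\ge1, \tag{8}
$$

*all have the spectrum $\lambda_\mu=\lambda\mu^2$ of the uniform wire $\omega=1$. However, $\kappa_1=3/2$ and $\kappa_\omega\ge\omega/(64\pi^4)$, and $G_\omega=3\omega G_1/(\omega^2+\omega+1)$. For each $t>1$, $I_\omega(t)\to0$ as $\omega\to\infty$.*

In the regime of (b), the Andreev–Altshuler formula is thus asymptotically exact if and only if $\delta=o(g^{-1/2})$. For a uniform wire and $\delta$ of order $g^{-1/2}$, the missing factor is $\exp(\pi^3g\delta^2)$. At $\delta=c\lambda^{-1/2}$ the wires (8) obey

$$
\Phi_\omega/\Phi_1\to\exp[(\kappa_\omega-\tfrac32)c^2/3].
$$

This is arbitrarily large for any $c>0$ once $\omega$ is large enough. So *no function of time and of the diffusion eigenvalues is asymptotically exact for all wires on this scale.* By (d), no bound $|1-S(t)|\le C\exp(-G'\ln^2t)$ with $G'>G$ holds for all large $t$.

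We turn to the proofs, beginning with (a). The first step relates $S$ to the reflection matrix $r=BA^{-1}$.

After division by the fundamental solution at $E=0$, Eq. (3) becomes an ordinary linear equation. Hence $A$ and $B$ are entire in $E$, and together they have rank $N$. Itô's formula gives

$$
\partial_x(A^\dagger A-B^\dagger B)=\frac{2\pi\,\Im E}{N}(A^\dagger A+B^\dagger B)-N\rho\,(A^\dagger A-B^\dagger B).
$$

It follows that all levels are real and that $A$ is invertible for $\Im E\ge0$. Moreover $r$ is unitary for real $E$, and $\|r_x\|<1$ for $\Im E>0$, $x>0$. In the upper half-plane,

$$
dr=\Big(\frac{2\pi iE}{N}-N\rho\Big)r\,dx+dW^\dagger-r\,dW\,r, \tag{9}
$$

$$
\ln Z(E)=-i\pi E+Y(E),\qquad Y=\int_0^1{\rm tr}(r\,dW)+{\rm tr}\ln(1-Ur_1).
$$

For real $E$ the differentials of $\ln\det A$ and $\ln\det B$ are complex conjugates, whence $\bar Z=\det(-U^\dagger)Z$. The phase of $Z(E+i0)$ is therefore constant between levels and falls by $\pi$ at each level, counted with multiplicity. Up to a constant, the counting function is $E-\pi^{-1}\Im Y(E+i0)$.

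A real shift of $E$ can be absorbed into phases of $dW$ and $U$, so $Y$ is stationary. Also $\langle Y\rangle=\langle Y(E)Y(E')\rangle=0$, because $dW\,dW=0$ and only positive powers of $U$ occur.

Let $s_{ab}$ be the Schur function of the hook $(a+1,1^b)$, where $a\ge0$ and $0\le b<N$. Put

$$
k=a+b+1,\qquad D_{ab}=s_{ab}(1)=\frac Nk\binom{N+a}{a}\binom{N-1}{b}.
$$

Then ${\rm tr}\ln(1-Ur)=-\sum_{a,b}(-1)^bs_{ab}(Ur)/k$. Take $E=iz/4\pi$ with $z>0$, and set $M=rr^\dagger$ and $F_y(a,b)=\langle s_{ab}(M_y)\rangle/(kD_{ab})$. Note that $0\le F_y\le\langle\|M_y\|^k\rangle/k$. The Itô isometry and Schur orthogonality give

$$
\mathcal C(z):=\langle|Y|^2\rangle=N\int_0^1\rho(y)F_y(0,0)\,dy+\sum_{a,b}\frac{F_1(a,b)}{k}. \tag{10}
$$

This is bounded in $z$. By Bochner's theorem and analyticity,

$$
\langle Y(E)\overline{Y(E')}\rangle=\int e^{2\pi it(E-\bar E')}\,\nu_N(dt),
$$

and boundedness forces $\nu_N$ to be finite and supported on $[0,\infty)$. Differentiating the counting function gives $R(s)=2\int t^2\cos(2\pi ts)\,\nu_N(dt)$. Thus $S(t)\,dt=t^2\nu_N(dt)$ for $t>0$, and $\mathcal C$ is the Laplace transform of $\nu_N$.

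Next we show that the hooks obey a closed equation. The Vandermonde conjugation below is the device used by Beenakker and Rejaei for transmission eigenvalues [13]. The resulting separation into two motions is a finite-$N$ counterpart of the splitting of the $\sigma$-model transfer operator in Ref. [14], which suggested Eq. (5).

From Eq. (9),

$$
dM=r\,dW(1-M)+(1-M)\,dW^\dagger r^\dagger+\Big[\rho\,(N-2NM+M\,{\rm tr}M)-\frac zNM\Big]dx .
$$

Let $m_i$ be the eigenvalues of $M$. In the eigenbasis, the $(i,j)$ entry of the noise has variance $[m_i(1-m_j)^2+m_j(1-m_i)^2]\rho\,dx$. By second-order perturbation theory, the generator on symmetric polynomials is $\rho\mathcal A-(z/N)\sum_im_i\partial_i$, where

$$
\mathcal A=\sum_i\Big[m_i(1-m_i)^2\Big(\partial_i^2+\sum_{j\ne i}\frac{2\,\partial_i}{m_i-m_j}\Big)+(1-m_i)\big(1+(2N-3)m_i\big)\partial_i\Big].
$$

As a polynomial identity, this extends to coinciding eigenvalues. Define

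$$
\mathcal D=m(1-m)^2\partial^2+(1-m)\big(1+(2N-3)m\big)\partial+(N-1)^2m .
$$

If $\mathcal V$ is the Vandermonde determinant, then $\mathcal V\mathcal Af=\sum_i[\mathcal D_i(\mathcal Vf)-f\mathcal D_i\mathcal V]$. Moreover

$$
\mathcal Dm^n=n^2m^{n-1}-2n(n-N+1)m^n+(n-N+1)^2m^{n+1}.
$$

The last coefficient vanishes at $n=N-1$, so $\mathcal V$ is an eigenfunction of $\sum_i\mathcal D_i$. The alternant $\mathcal Vs_{ab}$ has exponents $0,\dots,N-1$, with $N-1-b$ replaced by $N+a$. Moving one exponent at a time, we find

$$
\begin{aligned}
\mathcal As_{ab}={}&(a+1)^2s_{a+1,b}+(N+a)^2s_{a-1,b}+(b+1)^2s_{a,b+1}+(N-b)^2s_{a,b-1}\\
&-2[Nk+a(a+1)-b(b+1)]s_{ab}+N^2\mathbf 1_{00}.
\end{aligned}
$$

Terms with indices out of range are omitted, and $\mathbf 1_{00}$ is the indicator of $a=b=0$. Dividing by $kD_{ab}$ gives

$$
\partial_yF=\rho\,(\mathcal LF+N\mathbf 1_{00})-zuF,\qquad F_0=1/k,\qquad u=k/N. \tag{11}
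$$

Here $\mathcal L$ generates two independent chains with symmetric rates. The jumps $a-1\leftrightarrow a$ have rate $a(N+a)$, and the jumps $b-1\leftrightarrow b$ have rate $b(N-b)$. The total rates for $k\to k\pm1$ are $(k\pm1)(N+a-b)$, so $\mathcal L(1/k)=-N\mathbf 1_{00}$.

Multiply Eq. (11) by $1/k$, sum over all $b$ and over $a\le a_*$, and integrate in $y$. At fixed $N$, summation by parts leaves a boundary term $O(\int\langle\|M_y\|^{a_*}\rangle dy)$, which tends to zero as $a_*\to\infty$. Equation (10) gives $\mathcal C(0)=N/G+\sum_{a,b}k^{-2}$, and we obtain

$$
L_N(z):=\int_0^\infty e^{-zt}\nu_N\big((t,\infty)\big)\,dt=\frac{\mathcal C(0)-\mathcal C(z)}{z}=\frac1N\int_0^1\sum_{a,b}F_y\,dy. \tag{12}
$$

We now let $N\to\infty$. Put $v=1+a/N$. Taylor's formula gives $|\mathcal Lv^j|\le C_jv^j$ for every real $j$, uniformly in $N\ge2$. Hence the chain does not explode, and $\langle v^j\rangle$ stays below a constant times its initial value. The Feynman–Kac formula for the bounded function $1/k-F$ gives

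$$
NF_y=\frac{e^{-zuy}}{u}+z\int_0^y\big[e^{-zu\ell}-\langle e^{-zT}\rangle\big]\,dx,\qquad\ell=y-x. \tag{13}
$$

Here $T$ is the integral of $u$ along the chain with generator $\rho\mathcal L$, started from $(a,b)$ and run from $y$ down to $x$.

The drift of $u$ is $O(v)$ and its variance rate is $O(v^2)$, so $\langle(T-u\ell)^2\rangle\le C\ell^3v^2$. Since $u\ge v-1$, Jensen's inequality and the moment bound with $j=-6$ give $\langle e^{-2zT}\rangle\le C(1+\ell v)^{-6}$. By Cauchy–Schwarz the bracket in Eq. (13) has modulus at most

$$
z\big\langle|T-u\ell|\,(e^{-zT}+e^{-zu\ell})\big\rangle\le C\ell^{3/2}v\,(1+\ell v)^{-3},
$$

with $C$ independent of $N$. The integral of this bound over $v$ is $O(\ell^{-1/2})$, so dominated convergence applies in Eq. (12).

In the variables $c_B=1+2a/N$ and $c_F=1-2b/N$, the generator $\mathcal L$ tends locally uniformly to

$$
\partial_{c_B}(c_B^2-1)\partial_{c_B}+\partial_{c_F}(1-c_F^2)\partial_{c_F}.
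$$

This diffusion is unique in law by the Yamada–Watanabe criterion, so the chains converge to it weakly [15]. It is realized by $c_B=o_B\cdot n_B$ and $c_F=o_F\cdot n_F$. Here $o_B,o_F$ are fixed points of the hyperboloid and the sphere, and the products are Minkowski and Euclidean.

The sum $N^{-2}\sum_{a,b}$ becomes $\frac14\int dc_B\,dc_F$. We may regard this as an integral over $o_B$ and $o_F$, each with area measure divided by $4\pi$, the paths being held fixed. The vectors $\frac12\int_x^yn_B$ and $\frac12\int_x^yn_F$ have lengths $p=p_{xy}$ and $q=q_{xy}$, whose law does not depend on the direction in which the paths are run. By invariance of the area measures,

$$
\frac{z}{N^2}\sum_{a,b}\langle e^{-zT}\rangle\to\frac z4\Big\langle\int_1^\infty e^{-zpc}dc\int_{-1}^1e^{zqc'}dc'\Big\rangle=\Big\langle\frac{e^{-z(p+\zeta q)}}{2p}\Big\rangle .
$$

The term $e^{-zu\ell}$ gives the same expression with $p=q=\ell/2$. That is the Laplace transform of $\ell^{-2}\mathbf 1\{t<\ell\}$, whose integral over $x<y$ is $(t^{-1}-1+\ln t)\mathbf 1\{t<1\}$. The first term of Eq. (13) gives the transform of the function equal to $1-\ln t$ for $t<1$ and to $1/t$ for $t\ge1$. These two functions add up to $1/t$.

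Let $\Theta$ be the positive measure whose tail is the right side of Eq. (5). In the difference $L_N(z)-L_N(z+1)$ each term is separately integrable over $x<y$, and

$$
L_N(z)-L_N(z+1)\to\int_0^\infty e^{-zt}(1-e^{-t})\Big[\frac{dt}{t}-\Theta(dt)\Big].
$$

By the continuity theorem for Laplace transforms and monotonicity, $\nu_N((t,\infty))$ converges almost everywhere to $1/t-d\Theta/dt$. This limit is at most $1/t$, so no mass escapes to infinity, and it is the tail of the vague limit of $\nu_N$. The inner integral in Eq. (4) is therefore $d\Theta/dv$. This proves (a).

We pass to (b). From here on, constants depend only on the shape. Since $q_{xy}\le(y-x)/2\le p_{xy}$, the integrand of Eq. (5) never exceeds $1/t$.

In conformal coordinates the two motions solve

$$
dw=(1\mp|w|^2/4)\,d\beta,\qquad w_0=0, \tag{14}
$$

with the upper sign for the hyperbolic plane. Each has its own planar Brownian motion $\beta$, of variance $2\rho\,dx$ per component. The $\cosh$, respectively $\cos$, of the distance between two points is

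$$
1\pm\frac{|w-w'|^2}{2(1\mp|w|^2/4)(1\mp|w'|^2/4)}.
$$

Let $\Pi(w)$ denote $p_{01}-\frac12$, respectively $\frac12-q_{01}$, and put $V(w)=\frac14\int_0^1|w-\int_0^1w|^2$. On a small ball $\|w\|\le\alpha$ in the supremum norm, $\Pi-V$ is $O(\alpha^4)$ and has Lipschitz constant $O(\alpha^3)$.

The vectors $\xi_\mu=(2\lambda_\mu)^{-1/2}\int\rho^{-1}\phi_\mu'\,d\beta$ are independent standard planar Gaussians, and $\int\phi_\mu\beta\,dx=(2/\lambda_\mu)^{1/2}\xi_\mu$. Thus $V(\beta)=\sum e_\mu/\lambda_\mu$ with $e_\mu=|\xi_\mu|^2/2$. We take these two sums as the variables $X_B$ and $X_F$ of Eq. (2). The following estimate gives the first effect of curvature.

**Lemma.** *Let $0<\sigma\le\alpha$ with $\alpha$ small. Let $m=J(\phi_1-\phi_1(0))$, with a deterministic $J\in\mathbb R^2$, $|J|\le\alpha$. Let $w$ solve the hyperbolic Eq. (14) with $\beta+m$ in place of $\beta$. Outside an event of probability $Ce^{-c\lambda\sigma^2}$, one has $\|w\|\le C\alpha$ and*

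$$
\Pi(w)=V(\beta+m)+\tfrac\kappa3V(m)^2+O(\alpha^3\sigma+\alpha^6).
$$

*For $J=0$ the same holds on the sphere.*

*Proof.* Let $w^0=m+O(\alpha^3)$ be the solution driven by $m$ alone. Stop $w$ when $|w-w^0|=2\sigma$. We have

$$
w-w^0-\beta=\mp\tfrac14\int|w|^2d\beta\mp\tfrac14\int(|w|^2-|w^0|^2)\,dm .
$$

Before stopping, the last integral is $O(\alpha^2\sigma)$, and the first has quadratic variation $O(\alpha^4/\lambda)$. By the exponential martingale inequality, outside an event of the stated probability we have $\|\beta\|\le\sigma$ and the first integral is at most $\alpha^2\sigma$. Then stopping never occurs, and $w=w^0+\beta+O(\alpha^2\sigma)$. Since $V$ is quadratic, the Lipschitz bound gives

$$
\Pi(w)=V(\beta+m)+\Pi(w^0)-V(m)+O(\alpha^3\sigma).
$$

The path $w^0$ lies on a geodesic, at signed distance $|J|(\phi_1-\phi_1(0))$ from the origin. Hence

$$
(1+2\Pi(w^0))^2=\iint\cosh\big(|J|(\phi_1(x)-\phi_1(y))\big)\,dx\,dy=1+|J|^2+\frac{\kappa+3}{12}|J|^4+\dots, \tag{15}
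$$

a series with positive terms. As $V(m)=|J|^2/4$, this gives $\Pi(w^0)=V(m)+\frac\kappa3V(m)^2+O(\alpha^6)$. ∎

Write $X_B=e_1/\lambda+X'$. The laws of $\lambda X'$ and $\lambda X_F$ do not depend on $\lambda$. Since $\lambda_2>\lambda_1$, the average $\langle e^{\lambda X'+c\lambda(X'+X_F)}\rangle$ is finite for small $c>0$. Averaging first over $e_1$ shows that

$$
\Psi(\delta):=\tfrac16\langle(X-\delta)_+^3\rangle=\lambda^{-3}e^{-\lambda\delta}\chi(\lambda\delta), \tag{16}
$$

where $\chi$ is continuous and positive, with a finite positive limit at $+\infty$. Likewise $\langle(X-v)_+\rangle\le C\lambda^{-1}e^{-\lambda v}$. Equation (2) then gives $\Phi_{\rm AA}(1+\delta)=(1+o(1))\Psi(\delta)$.

Call an event negligible if its probability is $o(\Psi(\delta))$. Choose

$$
d=\max(\delta,\lambda^{-0.45}),\qquad\alpha=d^{0.48},\qquad\sigma=d^{0.9},\qquad\gamma=d^{1.9}.
$$

These scales satisfy

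$$
d\ll\alpha^2,\qquad\alpha^4\ll\gamma\ll\sigma^2,\qquad\ln\lambda\ll\lambda\gamma,\qquad\alpha^6\ll\alpha^3\sigma\ll d^{2.3}\ll\delta^2+\lambda^{-1}.
$$

Apply the Lemma on both surfaces with $J=0$ and both parameters equal to $\alpha$. On an event $\mathcal G$ with negligible complement, both paths stay within $C\alpha$ of the origin, and

$$
\Xi:=p_{01}+q_{01}-1=X+O(\alpha^4).
$$

On $\mathcal G$, the derivatives of $p_{xy}+q_{xy}$ with respect to $y$ and $-x$ are $1+O(\alpha^2)$. So only $x+1-y=O(\alpha^2)$ contributes to Eq. (5) at $t=1+\delta$, and there $4pq=1+O(\alpha^2)$. Averaging the integrand over $\zeta$ gives $(p+q-t)_+/(4pq)$. Integration over $x$ and $y$ yields

$$
\Phi(1+\delta)=(1+o(1))\,\tfrac16\langle(\Xi-\delta)_+^3\mathbf 1_{\mathcal G}\rangle+o(\Psi(\delta)). \tag{17}
$$

Put $X^*=X+\kappa\delta^2/3$. We claim that, outside a negligible event,

$$
\max(\Xi,X^*)>\delta\quad\Longrightarrow\quad|\Xi-X^*|\le d^{2.3}. \tag{18}
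$$

On $\mathcal G$ the premise implies $e_1/\lambda+X'>\delta-C\alpha^4$. The probability that this holds together with $X'+X_F>\gamma$ is at most $Ce^{-\lambda\delta+C\lambda\alpha^4-c\lambda\gamma}$, which is negligible. The event $e_1/\lambda>\delta+2\gamma$ is negligible too. We may thus work on

$$
\mathcal F=\{|e_1/\lambda-\delta|\le2\gamma\},\qquad\Pr(\mathcal F)\le e^{-\lambda\delta+2\lambda\gamma}.
$$

The spherical path is independent of $\mathcal F$. The Lemma with $J=0$ and both parameters equal to $\sigma$ gives $q_{01}-\frac12=-X_F+O(\sigma^4)$, except on a negligible part of $\mathcal F$.

Let $\mathcal B$ be the part of $\mathcal F$ where $|p_{01}-\frac12-X_B-\kappa\delta^2/3|>C'\alpha^3\sigma$, with $C'$ large. Let $m_h$ be the shift of the Lemma with $J=(2/\lambda)^{1/2}h$. It adds $h$ to $\xi_1$. The Cameron–Martin formula, integrated over $h\in\mathbb R^2$, gives

$$
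\Pr(\mathcal B)=\int\frac{d^2h}{2\pi}\big\langle\mathbf 1_{\mathcal B}(\beta+m_h)\,e^{-|\xi_1+h|^2/2}\big\rangle\le e^{-\lambda\delta+2\lambda\gamma}\int\frac{d^2h}{2\pi}\Pr(\beta+m_h\in\mathcal B).
$$

For each $\xi_1$, the contributing $h$ fill an area $O(\lambda)$. So the region $|\xi_1|>\sigma\sqrt\lambda$ adds at most $C\lambda e^{-\lambda\sigma^2/2}$ to the last integral.

Outside that region, only those $h$ with $V(m_h)=|h|^2/2\lambda=\delta+O(\alpha\sigma)$ contribute. For them $|J|\le\alpha$ and $V(m_h)^2=\delta^2+O(\alpha^3\sigma)$. The Lemma bounds their total contribution by $C\lambda e^{-c\lambda\sigma^2}$. Thus $\mathcal B$ is negligible, and Eq. (18) follows.

Where Eq. (18) holds, $(\Xi-\delta)_+$ lies between the two quantities $(X^*-\delta\pm d^{2.3})_+$. Negligible events change the averages of their cubes by $o(\Psi(\delta))$, because $\langle X^3\mathbf 1_{X>1}\rangle=O(e^{-\lambda})$. Up to the errors in Eq. (17), $\Phi(1+\delta)$ therefore lies between the two values $\Psi(\delta-\kappa\delta^2/3\pm d^{2.3})$. By Eq. (16), both equal $\Psi(\delta)\exp[(\kappa/3+o(1))\lambda\delta^2+o(1)]$. This proves (b).

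Statements (c) and (d) can be treated together. Since $p_{xy}\le p_{01}$ and $q_{xy}\le\frac12$,

$$
\Phi(t)\le(2t)^{-1}\Pr(2p_{01}>2t-1). \tag{19}
$$

For $j\ge1$ we have $\partial_c(c^2-1)\partial_c\,c^j\le j(j+1)c^j$. So $\langle\cosh^j{\rm dist}\rangle\le e^{j(j+1)/G}$ for any two points of the hyperbolic path. By Jensen's inequality the same bound holds for $\langle(2p_{01})^{2j}\rangle$. Markov's inequality with $j=G\ln v-\frac12$ gives

$$
\Pr(2p_{01}>v)\le\exp\Big[-G\Big(\ln v-\frac1{2G}\Big)^2\Big],\qquad G\ln v\ge\tfrac32 . \tag{20}
$$

Together with Eq. (19), this is the upper bound in (d).

For the upper bound in (c) we use the Freidlin–Wentzell theorem for equations with bounded Lipschitz coefficients [16]. It applies to Eq. (14), with coefficient $(1-|w|^2/4)_+$, after a deterministic time change. It gives a large deviation principle in the supremum norm with speed $\lambda$ and action $\frac14\int|n_B'|^2/\rho_0$. The action is infinite for paths that reach $|w|=2$.

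If $\vartheta(x)$ is the arc length along a path, then $\vartheta$ has the same action, and

$$
4p_{01}^2\le\iint\cosh(\vartheta(x)-\vartheta(y))\,dx\,dy=\int e^\vartheta\int e^{-\vartheta}.
$$

Equation (19) therefore gives $\limsup\lambda^{-1}\ln\Phi(t)\le-I(t)$.

For the lower bounds, let $\theta$ be the logarithm of the height of $n_B$ in the half-plane model. Then $\theta_x=b_x-\int_0^x\rho$, where $b$ is a real Brownian motion of variance $2\rho\,dx$. Also ${\rm dist}(n_B(x),n_B(y))\ge|\theta_x-\theta_y|$. For a deterministic $\vartheta$ with $\vartheta(0)=0$, the Cameron–Martin formula and Jensen's inequality give

$$
\Pr(\|\theta-\vartheta\|\le\varepsilon)\ge\Pr(\|b\|\le\varepsilon)\exp\Big[-\frac14\int\frac{(\vartheta'+\rho)^2}{\rho}\Big]. \tag{21}
$$

Let $\mathcal T$ be the event that $\|\theta-\vartheta\|\le\varepsilon$ and that $n_F$ stays within $\varepsilon$ of its starting point. Suppose that on $\mathcal T$ one has $p_{xy}+\zeta q_{xy}>t$ whenever $x$, $1-y$ and $1-\zeta$ are all below $\varepsilon$. Then for every $v>0$,

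$$
\Phi(t)\ge\frac{\varepsilon^3}{2v}\big[\Pr(\mathcal T)-\Pr(2p_{01}>v)\big]. \tag{22}
$$

In case (c), take any $\vartheta$ that satisfies the constraint in Eq. (7) strictly. The supposition holds for small $\varepsilon$. By Eq. (20), the subtracted term is of smaller exponential order if $v$ is a large constant. Multiplying an admissible $\vartheta$ by a number slightly above one makes the constraint strict, so the lower bound matches the upper one.

In case (d), take $\vartheta(x)=(2+\eta)\,G\ln t\int_0^x\rho$ with small $\eta>0$, and $v=t^2$. For small fixed $\varepsilon$ and large $t$, the relevant intervals on $\mathcal T$ satisfy

$$
4p_{xy}^2\ge\tfrac12\varepsilon^2e^{\vartheta(1-2\varepsilon)-\vartheta(2\varepsilon)-2\varepsilon}\ge t^{2+\eta/2},
$$

so the supposition holds. Equations (20)–(22) give $\ln\Phi(t)\ge-(1+\eta/2)^2G\ln^2t-O(\ln t)$. Letting $\eta\to0$ proves (d).

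It remains to bound $I(t)$. An admissible $\vartheta$ has oscillation at least $2\ln(2t-1)$, so Cauchy–Schwarz gives $I(t)\ge\ln^2(2t-1)/\int\rho_0>0$. The trial function $\vartheta=J\phi_1$ has action $J^2/4$, and by Eq. (15)

$$
\int e^\vartheta\int e^{-\vartheta}\ge(1+J^2/2)^2+\kappa J^4/12 .
$$

It is admissible for some $J^2<4(t-1)$, so $I(t)<t-1$. This completes (c). Keeping only the last term also gives

$$
I(t)\le(2t-1)\sqrt{3/(4\kappa)}. \tag{23}
$$

Finally we verify (e). The current $j=\phi'/\rho$ obeys the string equation $-j''=\lambda_\mu\rho j$ with $j(0)=j(1)=0$. The profiles (8) are the classical strings isospectral to the uniform one [17]. Put $y=\omega x/[1+(\omega-1)x]$, so that $\rho_\omega=\pi^2y'^2/\lambda$. Differentiation shows that $j=[1+(\omega-1)x]\sin\pi\mu y$ solves the equation with $\lambda_\mu=\lambda\mu^2$. It has $\mu-1$ interior zeros, so these are all the modes.

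With $u=1-(1-1/\omega)y$ we have $dx=dy/(\omega u^2)$. Hence $1/G_\omega=(\pi^2/\lambda)\int_0^1\omega u^2dy$, which gives the stated value. The first mode is proportional to

$$
f=(1-1/\omega)\sin\pi y+\pi u\cos\pi y .
$$

We have $|f|\le2\pi u$ everywhere and $f\ge1$ for $y\le\frac14$. So $\int f^2dx\le4\pi^2/\omega$ and $\int f^4dx\ge1/(4\omega)$, which gives $\kappa_\omega\ge\omega/(64\pi^4)$. Equation (23) then gives $I_\omega(t)\to0$. For $\omega=1$ we have $\phi_1=\sqrt2\cos\pi x$ and $\kappa_1=3/2$. This proves (e).

We close with three remarks.

1) Equation (5) also gives the correlator at every conductance. Since $|\Phi'|\le1/t$, integration by parts gives $R(s)=\delta(s)-2\int_0^\infty\Phi\,\partial_t^2(t^2\cos2\pi ts)\,dt$, that is,

$$
R(s)=\delta(s)-\iint_{x<y}\Big\langle\frac{(p+q)^2\cos[2\pi s(p+q)]-(p-q)^2\cos[2\pi s(p-q)]}{2pq}\Big\rangle\,dx\,dy .
$$

For a uniform wire, two points a distance $\ell$ apart have $\langle\cosh{\rm dist}\rangle=e^{2\rho\ell}$ and $\langle\cos{\rm dist}\rangle=e^{-2\rho\ell}$. The regular part of $R$ therefore begins with $-1+[\pi^2/3+2\pi^2\rho^2/45+O(\rho^4)]s^2$. This agrees with the correction of Kravtsov and Mirlin [3].

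2) By (d), the regular part of $R$ is infinitely differentiable. Its derivative of order $2j$ at $s=0$ has modulus

$$
2(2\pi)^{2j}(2j+2)(2j+1)\int_0^\infty t^{2j}\Phi\,dt=\exp[(1+o(1))j^2/G],\qquad j\to\infty .
$$

At every finite conductance it is thus not analytic at zero level separation. The regular parts of Eq. (1) and of the random matrix correlator are both analytic there.

3) The coefficient $G$ in (d) coincides with the one predicted for current relaxation in an open wire, and Eq. (7) is the analogue for a closed wire of the saddle-point problem of Muzykantskii and Khmelnitskii [11]. This suggests that the same anomalously localized states are responsible. We have not proved that interpretation. Our asymptotics concern $\Phi$ rather than pointwise values of $S$, and we have not treated other symmetry classes or higher dimensions.
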